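# A Scale-Free Regularized S-Lemma for Any Number of Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one quadratic constraint, the regularized S-lemma holds without Slater's condition. We extend it to any number $m$ of constraints, using sum-of-squares multipliers whose degree depends neither on the dimension nor on the data. Let $p_i,q_i$ be positive semidefinite quadratic forms and let $0<\epsilon\le1$. We prove that if the inflated system $p_i\le(1+\epsilon)q_i$, $i=1,\dots,m$, has no nonzero solution, then the system $p_i\le q_i$ has a Lagrangian certificate of infeasibility with multipliers of degree $O(m^7\epsilon^{-1/2}\log(2m/\epsilon))$. The degree must grow at least linearly in $m$, and the inflation cannot be dropped. Consequently, these multipliers determine the structured singular value of every matrix, for $m$ full complex blocks, within a factor $1+\epsilon$. For consistent convex constraints no inflation is needed if pairwise products of the constraints are admitted. This gives a necessary and sufficient condition, with a universal degree bound, for the nonnegativity of an arbitrary quadratic function over such constraints, without Slater's condition or compactness.

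**Key Words.** S-lemma, regularized S-lemma, Slater's condition, nonconvex quadratic optimization, sums of squares, structured singular value.

**AMS subject classification.** 90C20, 90C22, 90C26, 14P10.

## 1 Introduction

The S-lemma [17] certifies an implication between two quadratic inequalities by a single nonnegative multiplier. Jeyakumar, Huy and Li [12] showed that it requires Slater's condition, and that a regularized form does not. If $f,g$ are quadratic and $g(x)\le0$ is consistent, then

$$[g(x)\le0\Rightarrow f(x)\ge0]\iff(\forall\epsilon>0)(\exists\lambda\ge0)(\forall x)\ \ f(x)+\epsilon(1+\|x\|^2)+\lambda g(x)\ge0. \tag{1}$$

The form of this certificate is universal. The dimension may be large, the feasible set unbounded, and $g$ arbitrarily ill-conditioned. In this paper we show that certificates of universal degree exist for any number of constraints.

With several constraints, constant multipliers fail. In the approximate S-lemma [5] they lose a logarithmic factor. For the structured singular value they are exact for up to three full blocks [7], but their relative gap is unbounded in general [20].

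Sum-of-squares multipliers close such gaps [18], and the question becomes their degree. The bounds in [10, 15] depend on the data through Łojasiewicz's inequality. Optimal orders in $\epsilon$ for the theorems of Putinar and Schmüdgen have been announced in [19], with constants depending on the given polynomials. The bound in [14] is independent of the coefficients, but it is a tower of five exponentials involving the dimension. The closest dimension-free results known to us come from quantum information [9, 11]. They concern normalized data and additive errors.

Every homogeneous quadratic inequality can be written as $p_i(x)\le q_i(x)$ with positive semidefinite forms $p_i,q_i$. Our main result, Theorem 4.1, states that if

$$p_i(x)\le(1+\epsilon)\,q_i(x),\qquad i=1,\dots,m,$$

has only the solution $x=0$, where $0<\epsilon\le 1$, then some Lagrangian $\sum_i\lambda_i(x)(p_i(x)-q_i(x))$ is a strictly positive sum of squares. The $\lambda_i$ are sums of squares of degree $O(m^7\epsilon^{-1/2}\log(2m/\epsilon))$, with an absolute constant.

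The hypothesis involves no norm. Each inequality is perturbed relative to its own size at the point in question, and the violation of the system on the unit sphere may be arbitrarily small. A constraint $p_i(x)\le0$, which is the case where Slater's condition fails in (1), is not perturbed at all. Examples 4.1 and 4.2 show that the degree must depend on both $m$ and $\epsilon$. We do not know the optimal exponents.

We give two applications. Theorem 4.2 bounds the relative duality gap of every min-max problem for ratios of positive semidefinite forms, including the structured singular value with full complex blocks. Theorem 5.1 extends the equivalence (1), with its exact hypothesis, to any number of convex quadratic constraints. There the objective also carries a multiplier, and pairwise products of the constraints are needed.

Our proof converts a separating functional into a solution. We localize the functional at several scales, extract at each scale a point that nearly satisfies some of the inequalities, and add suitable multiples of these points. The extraction adapts several known ideas: reweighting by squares [2, 3], Lewis's change of density [13], removal of dominant eigenvalues [6], and solvability of quadratic systems of large index or effective rank [1, 4].

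Section 2 collects facts on positive functionals. Section 3 proves the extraction theorem. Section 4 establishes the scale-free S-lemma and the duality bound. Section 5 treats convex constraints without Slater's condition.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_1$ for the trace norm. For a quadratic function $f$ on $\mathbb R^n$, $\hat f(x,t)=t^2f(x/t)$ is its homogenization and $H_f$ is the symmetric matrix of $\hat f$. The cone of sums of squares of forms of degree $k$ is denoted by $\Sigma_k$.

**Lemma 2.1** (Fejér and Riesz, [8]) *(a) A polynomial of degree at most $d$ that is nonnegative on $[-1,1]$ equals $a(t)^2+(1-t^2)b(t)^2$ with $\deg a\le d$ and $\deg b\le d-1$.*

*(b) If $F$ is a nonnegative trigonometric polynomial of degree at most $d$ with mean $1$, then the mean of $F(\alpha)\cos\alpha$ is at most $\cos(\pi/(d+2))$. Equality holds for some even $F$.*

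Fix quadratic forms $g_1,\dots,g_m$ on $\mathbb R^n$. A *certificate of order $K$* consists of $\lambda_1,\dots,\lambda_m\in\Sigma_{K-1}$ such that

$$\sum_{i=1}^m\lambda_ig_i-\|x\|^{2K}\in\Sigma_K. \tag{2}$$

It shows that the system $g_i(x)\le0$ has no nonzero solution. Its existence is a semidefinite feasibility problem.

A nonzero linear functional $\Lambda$ on the forms of degree $2K$ is *admissible of order $K$* if it is nonnegative on the convex cone $\Sigma_K-\sum_ig_i\Sigma_{K-1}$. If there is no certificate of order $K$, this cone is not the whole space, and so an admissible functional exists. By the Cauchy–Schwarz inequality, a functional that is nonnegative on $\Sigma_K$ and vanishes at $\|x\|^{2K}$ is zero. Hence an admissible functional is positive on every product of $K$ positive definite quadratic forms.

Let $\mathcal P_k$ be the space of polynomial functions of degree at most $k$ on the unit sphere. Let $\mathcal L_k$ be the set of linear functionals $L$ on $\mathcal P_{2k}$ such that

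$$L(1)=1,\qquad L(\chi^2)\ge0\ \ (\chi\in\mathcal P_k),\qquad L(g_i\chi^2)\le0\ \ (\chi\in\mathcal P_{k-1},\ i=1,\dots,m).$$

An admissible $\Lambda$ of order $k$ induces an element $L$ of $\mathcal L_k$. Indeed, the even part of $\chi\in\mathcal P_{2k}$ is the restriction of a unique form $\tilde\chi$ of degree $2k$, and we put $L(\chi)=\Lambda(\tilde\chi)/\Lambda(\|x\|^{2k})$. Each $\chi\in\mathcal P_j$ is a sum $\chi_1+\chi_2$ of forms of degrees $j$ and $j-1$. The even part of $\chi^2$ is then $\chi_1^2+\|x\|^2\chi_2^2\in\Sigma_j$, which gives the required inequalities.

The *mean* and *covariance* of $L\in\mathcal L_k$ are $\xi(L)=L(x)$ and $V(L)=L(xx^T)-\xi(L)\xi(L)^T$. We have $V(L)\succeq0$ and $\operatorname{tr}V(L)\le1$.

**Lemma 2.2** *Let $L\in\mathcal L_j$, $V=V(L)$, $1\le d<j$ and $0\neq v\in\mathbb R^n$. On $\mathcal P_{2(j-d)}$, $L$ is a convex combination $\sum_s\pi_sL_s$ of elements of $\mathcal L_{j-d}$ with*

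$$\sum_s\pi_sV(L_s)\preceq V-\frac{Vvv^TV}{v^TVv+40\|v\|^2/d^2}.$$

**Proof.** We may assume $\|v\|=1$. Let $F$ be the extremal even polynomial of Lemma 2.1(b), and put $\gamma=\cos(\pi/(d+2))\ge1/2$. For $\alpha_s=2\pi s/(d+2)$, $s=0,\dots,d+1$, define

$$\rho_s(\cos\alpha)=\frac{F(\alpha-\alpha_s)+F(\alpha+\alpha_s)}{2(d+2)},\qquad t_s=\frac{\cos\alpha_s}{\gamma}.$$

Each $\rho_s$ is a polynomial of degree at most $d$, nonnegative on $[-1,1]$. Averaging over the $\alpha_s$ gives the exact mean of trigonometric polynomials of degree at most $d+1$. Thus $\sum_s\rho_s(t)=1$ and $\sum_s\rho_s(t)t_s=t$. Since $(\cos\alpha_s-\cos\alpha)^2\le2-2\cos(\alpha\pm\alpha_s)$, we also have, on $[-1,1]$,

$$\sum_s\rho_s(t)t_s^2-t^2\le\gamma^{-2}\sum_s\rho_s(t)(\cos\alpha_s-t)^2\le\frac{2(1-\gamma)}{\gamma^2}\le\frac{40}{d^2}. \tag{3}$$

Now put $t=v^Tx$. On the sphere, $1-t^2=\|x-tv\|^2$. By Lemma 2.1(a), $\rho_s(t)$ is a sum of squares of elements of $\mathcal P_d$, and $L$ preserves the inequality between the two ends of (3). Put $\pi_s=L(\rho_s)$ and $L_s=L(\rho_s\,\cdot)/\pi_s\in\mathcal L_{j-d}$. If $\pi_s=0$, then $L(\rho_s\,\cdot)$ vanishes on $\mathcal P_{2(j-d)}$ and we omit $s$.

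We have $\sum_s\pi_sV(L_s)=V-Y$, where $Y$ is the covariance matrix of $\xi(L_s)$ under the probabilities $\pi_s$. Under these probabilities, the covariance of $t_s$ with $\xi(L_s)$ is $Vv$, and the variance of $t_s$ is at most $v^TVv+40/d^2$. The Cauchy–Schwarz inequality gives $(z^TVv)^2\le(z^TYz)(v^TVv+40/d^2)$ for all $z$. $\square$

## 3 Hidden Convexity in Arbitrary Dimension

In this section we show that a functional can be replaced by one whose values on a few quadratic forms are almost attained at a point. Let $h(x)=(x^TA_1x,\dots,x^TA_rx)$ with symmetric $A_i$, and write $A(y)=\sum_iy_iA_i$. We assume throughout the section that

$$\|A(y)\|\le\|y\|\ \text{ for all }y\in\mathbb R^r,\qquad A(y)\succ0\ \text{ for some }y. \tag{4}$$

**Lemma 3.1** *Let $s\in\mathbb R^r$ and $\omega\ge0$. Suppose that $y^Ts\ge-\omega\|y\|$ whenever $A(y)$ has at most $2r$ negative eigenvalues. Then for every $\xi\in\mathbb R^n$ there is $x$ with $\|h(x)-h(\xi)-s\|\le\omega$.*

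**Proof.** Let $U=\{z:z^TA_i\xi=0\text{ for all }i\}$. By (4), $\|h(z)-s\|$ attains its minimum over $U$ at some $z$. Put $y=h(z)-s$. Varying the length of $z$ gives $y^Th(z)=0$.

If $u\in U$ and $u^TA_iz=0$ for all $i$, then $h(z+tu)=h(z)+t^2h(u)$, and so $u^TA(y)u\ge0$. These $u$ form a subspace of codimension at most $2r$, so $A(y)$ has at most $2r$ negative eigenvalues. Hence $-\|y\|^2=y^Ts\ge-\omega\|y\|$. Take $x=\xi+z$. $\square$

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $L\in\mathcal L_{2k}$. Let $\phi$ be a sum of squares of elements of $\mathcal P_k$, and suppose $L(\phi)\le b$ with $b>0$. Then there exist $L'\in\mathcal L_k$ and $x\in\mathbb R^n$ such that*

$$L'(\phi)\le2b\qquad\text{and}\qquad\|h(x)-L'(h)\|\le C_0r^5/k^2.$$

**Proof.** Put

$$\delta=\frac1{nk^2},\qquad\alpha=\frac{40r}k,\qquad\beta=162\alpha,\qquad\omega=(300r)^3\beta^2,$$

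and $\psi(w)=7-7(1+w/\omega^2)^{-1/7}$ for $w\ge0$. For $Z,G\succ0$ define

$$\Psi(Z,G)=\operatorname{tr}(GZ)+\delta\operatorname{tr}G^{-1}+\operatorname{tr}\psi(W),\qquad W_{ij}=\operatorname{tr}(A_iG^{-1}A_jZ).$$

The $r\times r$ matrix $W$ is positive semidefinite, and is linear and monotone in $Z$. Since $\psi$ is concave and increasing, $\operatorname{tr}\psi(W)$ is concave and monotone in $Z$. The first two terms of $\Psi$ ensure that its minimum over $G$ is attained. For $L'\in\mathcal L_j$ with $j\ge k$, put

$$\Theta(L')=\min_{G\succ0}\Psi(V(L')+\delta I,G)+10r\,L'(\phi)/b\ \ge0.$$

Taking $G=I$ gives $\Theta(L)\le2+1+7r+10r\le20r$.

*Step 1: Choice of $L'$.* Let $j$ be the least integer in $[k,2k]$ for which some $L'\in\mathcal L_j$ satisfies

$$\Theta(L')\le20r-\alpha(2k-j),$$

and fix such an $L'$. Then $j\ge3k/2$ and $L'(\phi)\le2b$. Write $V=V(L')$ and $Z=V+\delta I$. Let $G$ minimize $\Psi(Z,\cdot)$, and put

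$$Q=Z^{1/2}GZ^{1/2},\qquad B_i=Z^{1/2}A_iZ^{1/2},\qquad B(y)=\sum_iy_iB_i.$$

For $a=0,1,\dots$, let $\Pi_a$ be the spectral projection of $Z$ for the interval $(4^{-a},4^{1-a}]$. These projections sum to $I$. We claim that

$$\|\Pi_aQ\Pi_a\|\le\beta\,2^a. \tag{5}$$

If $2^a>k/2$, this follows from $\operatorname{tr}Q\le20r$. Otherwise, let $u$ be a unit vector in the range of $\Pi_a$. On this range $Z\succeq2\delta I$, and so $V\succeq Z/2$. Inverting $V$ there, put $v=V^{-1}Z^{1/2}u$. Then $v^TVv\le2$ and $\|v\|^2\le4\cdot4^a$.

Apply Lemma 2.2 to $L'$ with $d=2^a$. Using the same $G$ for every $L_s$, concavity and monotonicity give

$$\sum_s\pi_s\Theta(L_s)\le\Theta(L')-u^TQu/162.$$

Since $j-d\ge k$, the minimality of $j$ forces $u^TQu/162<\alpha d$. This proves (5).

*Step 2: Optimality of $G$.* After an orthogonal change of coordinates in $\mathbb R^r$, we may assume that $W$ is diagonal. Put

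$$\nu_i=(1+W_{ii}/\omega^2)^{1/7}\ge1,\qquad|y|_l=\Big(\sum_i\nu_i^{2l}y_i^2\Big)^{1/2}.$$

Then $\psi'(W_{ii})=\omega^{-2}\nu_i^{-8}$. Setting the derivative of $\Psi$ in $G$ to zero gives

$$GZG=\delta I+\sum_i\omega^{-2}\nu_i^{-8}A_iZA_i,\qquad\text{and hence}\qquad Q^2\succeq\sum_i\omega^{-2}\nu_i^{-8}B_i^2.$$

By the Cauchy–Schwarz inequality, $\|B(y)u\|\le\omega|y|_4\|Qu\|$ for all $u$. The symmetric matrix $Q^{-1/2}B(y)Q^{-1/2}$ is similar to $B(y)Q^{-1}$, so

$$\|Q^{-1/2}B(y)Q^{-1/2}\|\le\|B(y)Q^{-1}\|\le\omega|y|_4. \tag{6}$$

Fix $y$ and put $R=\|y\|+\|B(y)\|_1/\omega$. For $z\in\mathbb R^r$ we have $z^TWy=\operatorname{tr}(B(z)Q^{-1}B(y))$. Thus (6) gives

$$\sum_i\nu_i^7z_iy_i=z^Ty+\omega^{-2}z^TWy\le|z|_4R.$$

The choice $z_i=y_i/\nu_i$ yields $|y|_3\le R$.

*Step 3: $B(y)$ has no dominant eigenvalue.* Fix $a,c\ge0$ and put $\tau=2^{-a-c}$. By (4), (5) and (6), every $z\in\mathbb R^r$ satisfies

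$$\|\Pi_aB(z)\Pi_c\|\le\min\{4\tau\|z\|,\ \omega\beta\tau^{-1/2}|z|_4\}. \tag{7}$$

Put $\tau_0=(\omega\beta)^{2/3}=\omega/(300r)$ and $t=\tau/\tau_0$. Split $y=y'+y''$, where $y'$ retains the coordinates with $\nu_i\le t^{3/8}$. Since $|y|_3\le R$, we have $|y'|_4\le t^{3/8}R$ and $\|y''\|\le t^{-9/8}R$. Applying (7) to $y'$ and $y''$, and also directly to $y$, we obtain

$$\|\Pi_aB(y)\Pi_c\|\le5\tau_0R\min\{t,t^{-1/8}\}.$$

For fixed $a$, the values of $t$ form a geometric progression of ratio $1/2$. The sum of the minima over $c$ is therefore at most $2+(1-2^{-1/8})^{-1}<15$. The norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. Hence

$$\|B(y)\|\le75\tau_0R=\frac{\omega\|y\|+\|B(y)\|_1}{4r}. \tag{8}$$

*Step 4: Choice of $x$.* Put $s_i=\operatorname{tr}(A_iZ)$. If $A(y)$ has at most $2r$ negative eigenvalues, so does $B(y)$, and (8) gives

$$y^Ts=\operatorname{tr}B(y)\ge\|B(y)\|_1-4r\|B(y)\|\ge-\omega\|y\|.$$

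Apply Lemma 3.1 with $\xi=\xi(L')$. We have $L'(h)=h(\xi)+s-\delta(\operatorname{tr}A_i)_i$, and $\|(\operatorname{tr}A_i)_i\|\le n$ by (4). Therefore $\|h(x)-L'(h)\|\le\omega+k^{-2}\le C_0r^5/k^2$. $\square$

## 4 Scale-Free S-Lemma and Duality

The error in Theorem 3.1 is additive. It says nothing about an inequality whose two sides are much smaller than $k^{-2}$ at the point found. In this section we pass to relative errors.

Let $0<\eta\le1/3$, and let $\theta_1,\dots,\theta_m$ be positive definite quadratic forms with $|g_i|\le\theta_i$. Let $k$ be the least power of two such that

$$k\ge8m\log(2m)\qquad\text{and}\qquad\frac{64C_0m^5}{k^2}\le\frac\eta{40m}. \tag{9}$$

Thus $k=O(m^3\eta^{-1/2})$. Put $\kappa=1/(128mk)$. Let $\mathcal A_K$ be the set of vectors of $m$ nonnegative integers with sum $K$, and write $\theta^a=\prod_i\theta_i^{a_i}$.

**Lemma 4.1** *Let $\Lambda$ be admissible of order $K\ge2mk$, and let $w\in\mathbb R^m$. Suppose that $a$ maximizes*

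$$\log\Lambda(\theta^a)-w^Ta-\kappa\|a\|^2 \tag{10}$$

*over $\mathcal A_K$. Put $S=\{i:a_i\ge2k\}$ and $\zeta_i=e^{-w_i-2\kappa a_i}\theta_i$. Then there is $x\ne0$ such that*

$$\zeta_i(x)\ge\frac1{10m}\ \text{ and }\ g_i(x)\le\frac\eta4\,\theta_i(x)\quad(i\in S),\qquad\zeta_i(x)\le8m\quad(i\notin S).$$

**Proof.** Scale $\Lambda$ so that $\Lambda(\zeta^a)=1$. The maximality of $a$ says that

$$\Lambda(\zeta^{a+c})\le e^{\kappa\|c\|^2}\qquad\text{whenever }a+c\in\mathcal A_K. \tag{11}$$

Suppose also that $|c_i|\le a_i$ for all $i$. Write $c=c_+-c_-$ with $c_\pm\ge0$ of disjoint supports. The Cauchy–Schwarz inequality for the functional $\Lambda(\zeta^{a-c_+-c_-}\,\cdot)$ and the forms $\zeta^{c_+},\zeta^{c_-}$ gives $\Lambda(\zeta^{a+c})\Lambda(\zeta^{a-c})\ge1$. Hence, in this case,

$$\Lambda(\zeta^{a+c})\ge e^{-\kappa\|c\|^2}. \tag{12}$$

The set $S$ is nonempty. Choose $l\in S$, and let $e_l$ be the $l$th unit vector. The functional $\Lambda'=\Lambda(\zeta^{a-2ke_l}\,\cdot)$ is admissible of order $2k$. For $c\in\mathcal A_{2k}$ we have $\|c-2ke_l\|^2\le8k^2$. With $E=e^{8\kappa k^2}=e^{k/(16m)}$, (11) and (12) give

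$$\Lambda'(\zeta^c)\le E\ \text{ for all }c\in\mathcal A_{2k},\qquad\Lambda'(\zeta^c)\ge E^{-1}\ \text{ if $c$ is also supported in }S. \tag{13}$$

Put $\tilde\theta_i=\zeta_i$ for $i\in S$ and $\tilde\theta_i=\zeta_i/(4m)$ otherwise. Rescale $g_i$ to $\tilde g_i$ by the same positive factor that takes $\theta_i$ to $\tilde\theta_i$. Choose coordinates in which $\sum_i\tilde\theta_i=\|x\|^2$, and let $L\in\mathcal L_{2k}$ be induced by $\Lambda'$. Put

$$\phi=\sum_{i\in S}(1-\zeta_i)^k,\qquad s=|S|.$$

For $i\in S$, the form $\|x\|^{2k}(\|x\|^2-\zeta_i)^k$ is a polynomial in $\zeta_1,\dots,\zeta_m$ with nonnegative coefficients. Their sum is at most

$$(s+\tfrac14)^k(s-\tfrac34)^k\le s^{2k}e^{-k/(2m)}.$$

By (13), $\Lambda'(\|x\|^{4k})\ge s^{2k}/E$. Therefore

$$L(\phi)\le mE^2e^{-k/(2m)}=me^{-3k/(8m)}=:b.$$

The map $h=\frac12(\tilde\theta_1,\dots,\tilde\theta_m,\tilde g_1,\dots,\tilde g_m)$ satisfies (4) with $r=2m$. Let $L'$ and $x$ be given by Theorem 3.1. By (9), the values of $\tilde\theta_i$ and $\tilde g_i$ at $x$ differ from their values under $L'$ by at most $\eta/(40m)$.

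Since $k$ is a power of two, repeated use of the Cauchy–Schwarz inequality gives, for $i\in S$,

$$1-L'(\zeta_i)\le L'\big((1-\zeta_i)^k\big)^{1/k}\le(2b)^{1/k}\le e^{-1/(4m)}\le1-\frac1{5m}.$$

Thus $\zeta_i(x)\ge1/(10m)$. As $L'(\tilde g_i)\le0$, we also get $\tilde g_i(x)\le\eta/(40m)\le\frac\eta4\tilde\theta_i(x)$. For $i\notin S$, $L'(\tilde\theta_i)\le1$ gives $\tilde\theta_i(x)\le2$, that is, $\zeta_i(x)\le8m$. $\square$

**Theorem 4.1** *(Scale-Free S-Lemma) There is an absolute constant $C$ with the following property. Let $p_1,q_1,\dots,p_m,q_m$ be positive semidefinite quadratic forms on $\mathbb R^n$. Let $0<\epsilon\le1$, and let $K$ be an integer with*

$$K\ge D(m,\epsilon):=\big\lceil Cm^7\epsilon^{-1/2}\log(2m/\epsilon)\big\rceil.$$

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) *for the following statements:*

(i) *The system $p_i(x)\le(1+\epsilon)q_i(x)$, $i=1,\dots,m$, has no nonzero solution.*

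(ii) *There exist $\lambda_1,\dots,\lambda_m\in\Sigma_{K-1}$ with $\sum_i\lambda_i(p_i-q_i)-\|x\|^{2K}\in\Sigma_K$.*

(iii) *The system $p_i(x)\le q_i(x)$, $i=1,\dots,m$, has no nonzero solution.*

**Proof.** [(ii) $\Rightarrow$ (iii)] At a nonzero solution the form in (ii) would be negative.

[(i) $\Rightarrow$ (ii)] Put $g_i=p_i-q_i$ and $\eta=\epsilon/3$, so that $(1+\eta)/(1-\eta)\le1+\epsilon$. By (i) and compactness of the sphere, there is $\delta>0$ such that, for $\theta_i=p_i+q_i+\delta\|x\|^2$, the system

$$g_i(x)\le\eta\,\theta_i(x),\qquad i=1,\dots,m, \tag{14}$$

has no nonzero solution. The size of $\delta$ will play no role. Take $k$ and $\kappa$ as above, and put $\Delta=2\log(12m/\eta)$. For a suitable $C$ we have $K\ge192m^4k\Delta$, that is,

$$2\kappa K/m\ge3m^2\Delta. \tag{15}$$

Suppose that (ii) fails, and let $\Lambda$ be admissible of order $K$. We construct a nonzero solution of (14).

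*Step 1: One point for each inequality.* Let $\Phi(w)$ be the maximum of (10) over $\mathcal A_K$, plus $\frac Km\sum_iw_i$. This convex piecewise linear function is bounded below, because $(K/m,\dots,K/m)$ lies in the convex hull of $\mathcal A_K$. So it has a minimizer $w$.

The condition $0\in\partial\Phi(w)$ says that $(K/m,\dots,K/m)$ is a convex combination of maximizers of (10). Hence, for each $j$, there is a maximizer $a^j$ with $a^j_j\ge K/m$. Let $S_j$ and $x_j$ be the set and the point that Lemma 4.1 associates with $a^j$. Then $j\in S_j$. Put $u_{ij}=\log\theta_i(x_j)-w_i$. By Lemma 4.1, (15) and $4\kappa k\le1$,

$$u_{ii}\ge3m^2\Delta-\log(10m),\qquad u_{ij}\le1+\log(8m)\quad\text{if }i\notin S_j. \tag{16}$$

*Step 2: Separation of scales.* Choose $t_1,\dots,t_m\in[0,2m^2\Delta]$ successively so that

$$|(u_{ij}+t_j)-(u_{il}+t_l)|\ge\Delta\qquad\text{for all }i\text{ and all }j\ne l. \tag{17}$$

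This is possible because each choice has to avoid fewer than $m^2$ intervals of length $2\Delta$. Put

$$x=\sum_{j=1}^me^{t_j/2}x_j.$$

*Step 3: Verification.* Fix $i$, and let $j$ maximize $u_{ij}+t_j$. Since $m^2\Delta>1+\log(80m^2)$, (16) forces $i\in S_j$. Thus $v=e^{t_j/2}x_j$ satisfies $g_i(v)\le\frac\eta4\theta_i(v)$. By (17) and the triangle inequality for the norm $\theta_i^{1/2}$,

$$\theta_i(x-v)^{1/2}\le\rho\,\theta_i(v)^{1/2},\qquad\rho=me^{-\Delta/2}=\eta/12.$$

So $\theta_i(x)\ge(1-\rho)^2\theta_i(v)\ge\frac12\theta_i(v)>0$. Since $|g_i|\le\theta_i$,

$$g_i(x)\le g_i(v)+(2\rho+\rho^2)\theta_i(v)\le\frac\eta2\,\theta_i(v)\le\eta\,\theta_i(x).$$

Hence $x$ is a nonzero solution of (14), a contradiction. $\square$

The theorem has the following form for nonhomogeneous implications.

**Corollary 4.1** *Let $f$ be a quadratic function with $\|H_f\|\le1$, and let $0<\epsilon\le1$. Let $g_i=p_i-q_i$, $i=1,\dots,m$, where $p_i,q_i$ are nonnegative quadratic functions. Suppose that, on $\mathbb R^{n+1}$,*

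$$\hat p_i(v)\le(1+\epsilon)\hat q_i(v)\ \text{ for all }i\quad\Longrightarrow\quad\hat f(v)\ge0.$$

*Then there are sums of squares $\lambda_0,\dots,\lambda_m$ of degree at most $2D(m+1,\epsilon)$ such that*

$$\lambda_0\big(f+\epsilon(1+\|x\|^2)\big)+\sum_{i=1}^m\lambda_ig_i-1\quad\text{is a sum of squares.}$$

**Proof.** Adjoin the inequality $\hat f(v)+\|v\|^2\le(1-\epsilon)\|v\|^2$. Its inflated version implies $\hat f(v)\le-\epsilon^2\|v\|^2$, so the inflated system has no nonzero solution. Apply Theorem 4.1, set $v=(x,1)$, and note that $(1+\|x\|^2)^K-1$ is a sum of squares. $\square$

We next turn to duality. For positive semidefinite forms $p_i,q_i$, the problem of minimizing $\max_ip_i(x)/q_i(x)$ has the value

$$\gamma^*=\inf\{\gamma>0:\ p_i(x)\le\gamma q_i(x)\text{ for all }i,\text{ for some }x\ne0\}\in[0,\infty].$$

Let $\gamma_K$ be the supremum of those $\gamma>0$ for which the forms $p_i-\gamma q_i$ have a certificate of order $K$, with $\sup\emptyset=0$. Thus $\gamma_1$ is the ordinary Lagrangian bound.

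**Theorem 4.2** *If $0<\epsilon\le1$ and $K\ge D(m,\epsilon)$, then $\gamma^*/(1+\epsilon)\le\gamma_K\le\gamma^*$.*

**Proof.** A certificate for $\gamma$ excludes nonzero solutions for every $\gamma'\le\gamma$, so $\gamma\le\gamma^*$. If $0<(1+\epsilon)\gamma<\gamma^*$, then Theorem 4.1 applies to the pairs $p_i,\gamma q_i$. $\square$

In particular, let $M$ be a complex square matrix, and partition $z=(z_1,\dots,z_m)$ into blocks of arbitrary sizes. The structured singular value $\mu(M)$ for $m$ full complex blocks is the reciprocal of the least norm of a block diagonal $X$ for which $I-XM$ is singular. Thus $\mu(M)^{-2}=\gamma^*$ for $p_i=\|z_i\|^2$ and $q_i=\|(Mz)_i\|^2$, regarded as real forms. The bounds $\mu_K(M)=\gamma_K^{-1/2}$ begin with the diagonal scaling bound $\mu_1(M)$ of [7]. By Theorem 4.2,

$$\mu(M)\le\mu_K(M)\le\sqrt{1+\epsilon}\;\mu(M)\qquad\text{for every }M\text{ and every }K\ge D(m,\epsilon).$$

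The following examples show that neither $m$ nor $\epsilon$ can be removed from the degree bound.

**Example 4.1** On $\mathbb R^2$, for $m\ge3$ and $j=1,\dots,m$, let

$$p_j(x)=\sin^2(\pi/m)\|x\|^2,\qquad q_j(x)=\big(x_1\cos(\pi j/m)+x_2\sin(\pi j/m)\big)^2.$$

On the unit circle, $\min_jq_j\le\sin^2(\pi/2m)<\frac12\sin^2(\pi/m)$. So statement (i) of Theorem 4.1 holds with $\epsilon=1$. At $(\cos\alpha,\sin\alpha)$, each $\lambda\in\Sigma_{K-1}$ is a nonnegative trigonometric polynomial of degree at most $K-1$ in $2\alpha$. Integrating over the circle, Lemma 2.1(b) gives

$$\int\lambda q_j\ge\sin^2\!\Big(\frac\pi{2K+2}\Big)\int\lambda.$$

If $2K+2\le m$, then $\int\lambda(p_j-q_j)\le0$ for all such $\lambda$ and all $j$. Hence every certificate has order $K>m/2-1$.

**Example 4.2** On $\mathbb R^3$, for $\delta>0$, let

$$g_1=-xz,\qquad g_2=-yz,\qquad g_3=xy+\delta z^2,\qquad g_4=x^2+y^2-z^2.$$

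The system $g_i\le0$ has no nonzero solution. Suppose that certificates of one fixed order exist along a sequence $\delta\to0$. Normalizing, passing to a limit and setting $z=1$, we obtain sums of squares $\lambda_0,\dots,\lambda_4$, not all zero, with

$$\big(\lambda_0+\lambda_4(1-x^2-y^2)\big)+\lambda_1x+\lambda_2y-\lambda_3xy=0.$$

The lexicographically least monomial of a nonzero sum of squares has even exponents and a positive coefficient. So the first summand vanishes only if $\lambda_0=\lambda_4=0$. Moreover, the least monomials of the nonzero summands have different parities and cannot cancel. This is a contradiction. Thus (iii) does not imply (ii) for any $K$ depending only on $m$ and $n$.

## 5 Regularized S-Lemma for Convex Constraints without Slater's Condition

For convex constraints, the inflation can be absorbed in the regularization of the objective. We choose the forms $p_i,q_i$ by means of an analytic center, as in interior-point theory [16].

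**Theorem 5.1** *(Regularized S-Lemma) There is an absolute constant $C'$ with the following property. Let $g_1,\dots,g_m$ be convex quadratic functions on $\mathbb R^n$ with $\mathcal F=\{x:g_i(x)\le0\text{ for all }i\}\ne\emptyset$. Let $f$ be any quadratic function, scaled so that $\|H_f\|\le1$. Then the following statements are equivalent:*

(i) *$f(x)\ge0$ for all $x\in\mathcal F$.*

(ii) *For every $\epsilon\in(0,1]$ there are sums of squares $\lambda,\sigma_0,\sigma_i,\sigma_{ij}$ of degree at most $C'm^8\epsilon^{-1/2}\log(2m/\epsilon)$ such that*

$$\lambda\big(f+\epsilon(1+\|x\|^2)\big)=1+\sigma_0-\sum_i\sigma_ig_i+\sum_{i<j}\sigma_{ij}g_ig_j. \tag{18}$$

**Proof.** [(ii) $\Rightarrow$ (i)] On $\mathcal F$ the right side of (18) is at least $1$, so $f(x)+\epsilon(1+\|x\|^2)>0$. Let $\epsilon\to0$.

[(i) $\Rightarrow$ (ii)] Fix $\epsilon$. We first show that, for small $\delta>0$,

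$$g_i(x)\le\delta\ \text{ for all }i\quad\Longrightarrow\quad f(x)\ge-\frac\epsilon2(1+\|x\|^2). \tag{19}$$

Otherwise there are counterexamples $x_\delta$ along a sequence $\delta\to0$. By (i), they have no cluster point. So we may assume that $\|x_\delta\|\to\infty$ and $x_\delta/\|x_\delta\|\to d$, where $\hat f(d,0)\le-\epsilon/2$. By convexity, $x_0+sd\in\mathcal F$ for $x_0\in\mathcal F$ and $s\ge0$. But $f\to-\infty$ on this ray, contrary to (i).

An identity (18) for the constraints $g_i-\delta$ expands into one for the $g_i$ with the same degree bound. We may therefore replace $g_i$ by $g_i-\delta$. Put $g_0=-1$, $N=m+1$ and

$$\Omega=\{v=(x,t):\ t>0,\ \hat g_i(v)<0\text{ for }i=0,\dots,m\}.$$

This open cone is nonempty, and $\hat f(v)+\frac\epsilon2\|v\|^2\ge0$ on $\Omega$ by (19).

The product $\prod_{i=0}^m(-\hat g_i)$ vanishes on the boundary of $\Omega$. So it has a maximizer $e=\tau(\bar x,1)$, $\tau>0$, among the unit vectors of $\Omega$. For $i=0,\dots,m$ define

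$$G_i=\frac{\hat g_i}{|\hat g_i(e)|},\qquad\ell_i(v)=\frac{v^TH_{g_i}e}{\hat g_i(e)},\qquad p_i(v)=G_i(v-\ell_i(v)e)=G_i(v)+\ell_i(v)^2.$$

Then $\ell_i(e)=1$ and $\ell_0(v)=t/\tau$. The Lagrange condition at $e$ gives

$$\ell(v):=\sum_{i=0}^m\ell_i(v)=N\,e^Tv.$$

By convexity, $G_i$ is nonnegative on the hyperplane $t=0$, so it has at most one negative eigenvalue. The vector $v-\ell_i(v)e$ is $G_i$-orthogonal to $e$, and $G_i(e)=-1$. Hence $p_i$ is positive semidefinite. Also $p_i(v+se)=p_i(v)$ for all $s$. Finally,

$$G_i(x-\bar x,0)=G_i(x,1)+\frac2\tau\,\ell_i(x,1)-\frac1{\tau^2}$$

is a sum of squares in $x$. Therefore

$$\ell_i(x,1)=s_i(x)-c_ig_i(x), \tag{20}$$

where $c_i>0$ and $s_i$ is a sum of squares of degree at most two.

Consider the system of $2N+1$ inequalities

$$p_i\le\ell_i^2,\quad(\ell-\ell_i)^2\le\ell^2\quad(i=0,\dots,m),\qquad\hat f+\|v\|^2\le(1-\epsilon)\|v\|^2. \tag{21}$$

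We claim that it has no nonzero solution when its right sides are multiplied by $1+\eta$, where $\eta=\epsilon/(80N)$. Suppose that $v$ is a unit solution. Changing its sign, we may assume $0\le\ell(v)\le N$. At $v$, the second group of inequalities gives $-\eta\ell\le\ell_i\le3\ell$. The first group then gives

$$\sqrt{p_i(v)}\le(1+\eta)|\ell_i(v)|\le\ell_i(v)+5\eta N.$$

So $v'=v+6\eta Ne$ satisfies $\sqrt{p_i(v')}<\ell_i(v')$ for all $i$, and thus $v'\in\Omega$. The form $\hat f+\frac\epsilon2\|\cdot\|^2$ has norm at most $2$, so its values at $v$ and $v'$ differ by at most $36\eta N$. Hence $\hat f(v)\ge-\epsilon/2-36\eta N$. On the other hand, the last inflated inequality gives $\hat f(v)\le\eta-\epsilon$. These bounds are incompatible, which proves the claim.

Apply Theorem 4.1 to (21) with $K=D(2N+1,\eta)$. We obtain $\lambda,\lambda_i,\lambda_i'\in\Sigma_{K-1}$ and $\sigma\in\Sigma_K$ with

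$$\lambda(\hat f+\epsilon\|v\|^2)=\|v\|^{2K}+\sigma-\sum_{i=0}^m\lambda_iG_i+\sum_{i=0}^m\lambda_i'\,\ell_i(2\ell-\ell_i).$$

Each $\ell_i(2\ell-\ell_i)$ is a nonnegative combination of products $\ell_i\ell_j$. Set $v=(x,1)$ and substitute (20), recalling that $g_0=-1$ and that each $g_i^2$ is a square. This gives (18) with sums of squares of degree at most $2K+2$, which is within the stated bound. $\square$

Applied to a multiple of $f-f(\bar x)$, Theorem 5.1 characterizes the global minimizers $\bar x\in\mathcal F$ of an arbitrary quadratic function over convex quadratic constraints, with no constraint qualification. Our last example shows that the products in (18) cannot be omitted.

**Example 5.1** Let $g_1=-x_1$, $g_2=-x_2$ and $f=x_1x_2$, so that (i) holds. Let $\epsilon<1/2$ and $f_\epsilon=f+\epsilon(1+\|x\|^2)$. Without products, (18) would read

$$\lambda f_\epsilon-1-\sigma_0=\sigma_1x_1+\sigma_2x_2.$$

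The leading form of $f_\epsilon$ is negative on an open set. So the leading forms of $\lambda f_\epsilon$ and $1+\sigma_0$ cannot cancel, and the left side is nonzero and of even degree. The leading forms on the right are both nonnegative on the positive quadrant, so the right side is zero or of odd degree. Hence no such identity exists, whatever the degrees.

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[2] B. Barak, J. A. Kelner and D. Steurer, *Rounding sum-of-squares relaxations*, Proceedings of the 46th ACM Symposium on Theory of Computing, 2014.

[3] B. Barak, P. K. Kothari and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, Proceedings of the 49th ACM Symposium on Theory of Computing, 2017.

[4] A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, Advances in Mathematics, **403** (2022), 108391.

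[5] A. Ben-Tal, A. Nemirovski and C. Roos, *Robust solutions of uncertain quadratic and conic-quadratic problems*, SIAM Journal on Optimization, **13** (2002), 535–560.

[6] A. De and R. A. Servedio, *Efficient deterministic approximate counting for low-degree polynomial threshold functions*, Proceedings of the 46th ACM Symposium on Theory of Computing, 2014.

[7] J. Doyle, *Analysis of feedback systems with structured uncertainties*, IEE Proceedings D, **129** (1982), 242–250.

[8] L. Fejér, *Über trigonometrische Polynome*, Journal für die reine und angewandte Mathematik, **146** (1916), 53–82.

[9] W. Gay, F. G. Jeronimo, L. Liu, I. Leigh, P. Wu and H. Xu, *PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax*, arXiv:2609.11854, 2026.

[10] O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga, *Degree bounds for Positivstellensätze of general semialgebraic sets*, arXiv:2605.15821, 2026.

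[11] F. G. Jeronimo, P. Wu and H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, arXiv:2608.02590, 2026.

[12] V. Jeyakumar, N. Q. Huy and G. Y. Li, *Necessary and sufficient conditions for S-lemma and nonconvex quadratic optimization*, Optimization and Engineering, **10** (2009), 491–503.

[13] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Mathematica, **63** (1978), 207–212.

[14] H. Lombardi, D. Perrucci and M.-F. Roy, *An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem*, Memoirs of the American Mathematical Society, **263** (2020).

[15] N. H. A. Mai and V. Magron, *On the complexity of Putinar–Vasilescu's Positivstellensatz*, arXiv:2104.11606, 2021.

[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[17] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Review, **49** (2007), 371–418.

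[18] M. Putinar and F.-H. Vasilescu, *Solving moment problems by dimensional extension*, Annals of Mathematics, **149** (1999), 1087–1107.

[19] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

[20] S. Treil, *The gap between complex structured singular value $\mu$ and its upper bound is infinite*, preprint, 1999.
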